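# Nearly uniform monodromy from Brownian loops of a Newton homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monodromy methods for polynomial systems are analyzed by assuming that a random loop permutes the solutions uniformly at random. We prove this, up to any prescribed error, for Brownian loops in the parameter plane of a single Newton homotopy. The system must have the Bézout number of solutions, and the homotopy must be nondegenerate at infinity and simply branched, as holds generically. For every such system of $N\ge2$ equations of degree at most $d$, at relative distance $1/\kappa$ from the exceptional systems, a concatenation of $(Nd+\log\kappa)^{O(1)}\log(1/\varepsilon)$ loops induces a permutation of all the solutions that is within $\varepsilon$ of uniform in total variation. The number of solutions can be as large as $d^N$. In exact arithmetic, with Taylor predictors and correctors run to convergence, each solution can be tracked around each loop in an expected $(Nd+\log\kappa)^{O(1)}$ certified steps.

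## Introduction

Tracking the solutions of a polynomial system around a loop of parameters permutes them. Such permutations are used to decompose solution sets [19], to find all solutions starting from one [6], to estimate the number of solutions [12], and to compute Galois groups [11]. Certified tracking turns these computations into proofs [7, 10]. It does not say how many loops are needed, which depends on the distribution of the permutations.

The simplest loops change only the constant terms. For $f:\mathbb C^N\to\mathbb C^N$ and $v\in\mathbb C^N$, they are loops of the complex parameter $t$ in the Newton homotopy
$$H(x,t)=f(x)+t\cdot v. \tag{1}$$
Translating a hyperplane that slices a curve is one example. Hauenstein and Liddell [10] developed certified trackers for (1), with monodromy as one of their motivations.

Duff et al. [6, §4] analyze monodromy solvers under the hypothesis that random loops give independent uniform permutations. They note that the true distribution is unknown and hard to study. Geometry determines which permutations are possible: the monodromy group is symmetric once it is doubly transitive and contains a transposition [9]. This gives no rate, and the group is enormous. For $N$ quadrics it has order $(2^N)!$.

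Our main contribution is Theorem 4, which proves the uniformity hypothesis, up to an error $\varepsilon$, for the loops produced by the procedure `BrownianLoop`. It holds for each system that is regular in the sense of Definition 1, with no averaging over the input. The number of elementary loops is polynomial in the number of variables, the degree, and the logarithm of a condition number. Theorem 12 bounds the number of certified steps needed to track them. In particular, two of the resulting loops usually generate at least the alternating group. The results concern Brownian loops and systems attaining the Bézout number. They do not cover the triangular loops common in software, or systems with solutions at infinity.

The proof makes the two steps of Harris's argument [9] quantitative. Double transitivity becomes a spectral gap for the curve of pairs of solutions. We obtain it by varying an eigenvalue with a Kähler potential, a computation made for a single Kähler form by Apostolov, Jakobson, and Kokarev [2], and applying Alexandrov's inequality. Related expansion bounds are known for random curves in a fixed manifold [1] and, through the Alexandrov–Fenchel inequality, for graphs of polytopes [17]. The transposition becomes a large supply of independent swaps. Deducing the mixing of a shuffle from swaps between pairs is an idea of Morris [15], and we use the variance argument of Hoang, Morris, and Rogaway [13]. The device of passing from seven eighths of the labels to all of them is also not ours; we recall it from work on the Thorp shuffle [18]. Proofs are included for the versions needed here.

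In Section 1, we define regular systems and establish local estimates. Section 2 presents `BrownianLoop` and the main theorem, which is proved in Sections 3 and 4. We analyze the cost of tracking in Section 5 and give consequences in Section 6.

## 1 Regular Newton homotopies

If $v\ne0$, constant row operations bring (1) to the case $v=(0,\dots,0,1)$ without raising degrees: use as pivot an equation of least degree among those with $v_i\neq0$. We assume this form and that linear equations not involving $t$ have been eliminated. Thus $N\ge2$ and $\deg f_i\le d_i$, where
$$d_1,\dots,d_{N-1}\ge2,\qquad d_N\ge1 .$$
Set $d=\max d_i$, $\mathcal D=\prod d_i$, and $e=\sum(d_i-1)\ge d_N$.

Write $g=(f_1,\dots,f_{N-1})$ and $J=\det Df$. The solutions of $H=0$ form the curve $X=\{g=0\}$, on which $t=-f_N$. The *critical points* are the solutions of $(g,J)=0$, and their $t$-values are the *branch values*. Let $\hat f_i$ be the part of $f_i$ of degree $d_i$ and let $\hat J=\det D\hat f$.

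**Definition 1** The system $f$ is *regular* if

1. neither $\hat f$ nor $(\hat g,\hat J)$ vanishes at a nonzero point;
2. every critical point is a nonsingular solution of $(g,J)=0$;
3. the branch values of distinct critical points are distinct, and none is zero.

Let $\Sigma$ be the set of nonregular systems. Using the Euclidean norm on coefficients, define $\kappa(f)=\|f\|/\operatorname{dist}(f,\Sigma)$.

Regularity is an open condition and is invariant under scaling. It also holds generically. Indeed, Bertini's theorem gives the first condition and the smoothness of $X$, and adding a generic affine function to $f_N$ gives the other two. A regular system has $\mathcal D$ nonsingular solutions and, by Bézout's theorem, $e\mathcal D/d_N\ge\mathcal D$ critical points.

Throughout, $f$ is regular with $\|f\|=1$, and
$$0<\rho\le\frac1{4\kappa(f)},\qquad \Lambda=Nd+\log(1/\rho).$$
Every branch value $b$ satisfies $|b|\ge4\rho$, because $f+bv\in\Sigma$.

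A quantity is *polynomial* if it is at most $\Lambda^C$, and *moderate* if it is at most $\exp(\Lambda^C)$. Here and below, $C$ denotes a universal constant. The letter $K$ denotes a moderate number that may increase from line to line. For example, $\mathcal D$ is moderate, as are the derivatives of $f$ and $J$ on any ball of moderate radius.

**Lemma 2** *There is a moderate $K$ with the following properties.*

(a) *If $\|x\|=1$, then $\|\hat f(x)\|\ge1/K$ and $\|(\hat g,\hat J)(x)\|\ge1/K$.*

(b) *If $x\in X$ and $\|x\|\ge K$, then $|t|\ge\|x\|^{d_N}/K$ and $|J|\ge\|x\|^e/K$.*

(c) *Each critical point $c$ satisfies $\|c\|\le K$ and $\|D(g,J)(c)^{-1}\|\le K$. Distinct branch values are at least $1/K$ apart.*

(d) *For $0<r\le1/K$, the component $U_c(r)$ of $\{x\in X:|t-t(c)|<r\}$ containing $c$ is a disc with a coordinate $\zeta$ such that*
$$t-t(c)=\zeta^2,\qquad\|x-c\|\le K|\zeta|,\qquad 1/K\le|J/\zeta|\le K.$$
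*Outside these discs, $|J|\ge\sqrt r/K$ on $X$.*

*Proof.* (a) Subtracting $\hat f_i(x)\langle\cdot,x\rangle^{d_i}$ from each $f_i$ gives a system in $\Sigma$. This proves the first bound.

Suppose that $\|(\hat g,\hat J)(x)\|\le\epsilon$, with $\epsilon$ small. The same subtraction for $i<N$ makes $\hat g(x)=0$. Some unit covector $\xi$ then has $\|\xi D\hat f(x)\|\le K\epsilon^{1/N}$. Euler's identity and the first bound give $|\xi_N|\le K\epsilon^{1/N}$. Thus $\xi'=(\xi_1,\dots,\xi_{N-1})$ has norm at least $1/2$, and the linear form $\ell=\xi'D\hat g(x)$ vanishes at $x$ and has norm at most $K\epsilon^{1/N}$. Subtracting
$$\overline{\xi_i}\,\ell(\cdot)\langle\cdot,x\rangle^{d_i-1}/\|\xi'\|^2$$
from $f_i$ for $i<N$ gives a system in $\Sigma$. Hence $1/\epsilon$ is moderate.

Part (b) follows from (a) by bounding the terms of lower degree.

(c) Parts (a) and (b) hold uniformly on the ball of systems of radius $1/(2\kappa)$ about $f$. On this ball, each critical point is therefore a holomorphic function of the system, bounded by $K$. By Cauchy's estimate, its derivative at $f$ is moderate. This derivative satisfies
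$$D(g,J)(c)\,\dot c=-(\dot g(c),\dot J(c)).$$
Varying the constant terms of $g$ produces every right-hand side $(a,0)$. In particular, $Dg(c)$ has a moderate right inverse. Adding a suitable unit linear form to $f_N$ then produces a right-hand side $(0,a')$ with $|a'|\ge1/K$. This bounds $D(g,J)(c)^{-1}$, and so distinct critical points satisfy $\|c-c'\|\ge1/K$.

The function $h=t(c)-t(c')$ is moderate and has no zero on the ball. Cauchy's estimate for $\sqrt h$ gives $\|Dh\|\le K|h|^{1/2}$ at $f$. When a linear form $\ell$ is added to $f_N$, the derivative of $h$ is $-\ell(c-c')$. Hence $|h|\ge1/K$.

(d) By (c), $J$ is a coordinate on $X$ in a disc of radius $1/K$ about $c$. Cramer's rule gives $dt/dJ=-J/\det D(g,J)$, and integration gives the local description. Outside the discs, $1/J$ is holomorphic and tends to zero at infinity. The maximum principle gives the last bound. □

We fix a small $r$, with $1/r$ moderate, such that (d) applies to $4r$ and the closed discs $|t-b|\le2r$ are disjoint from each other and from $|t|\le3\rho$. One further smallness condition is imposed in Lemma 5. We write $U_c=U_c(r)$.

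## 2 Brownian loops

Planar Brownian motion almost surely hits every disc and avoids every prescribed finite set not containing its starting point. The following loop therefore almost surely induces a permutation of the solutions of $f=0$.

**Definition 3** An *elementary loop* goes radially from $0$ to a uniform point of the circle $|t|=2\rho$, follows a Brownian motion until it hits $|t|=\rho$, and returns radially to $0$.

---

**Procedure 1** `BrownianLoop`

**Input:** A radius $\rho$ and a positive integer $L$.

**Output:** A loop in the $t$-plane based at $0$.

1. Draw $L$ independent elementary loops.
2. **return** their concatenation.

---

**Theorem 4** *There is a universal constant $C$ with the following property. Let $N\ge2$, $d_1,\dots,d_{N-1}\ge2$, and $d_N\ge1$. Let $f$ be regular with $\|f\|=1$, and let $0<\rho\le1/(4\kappa(f))$ and $0<\varepsilon\le1/2$. If*
$$L\ge\big(Nd+\log(1/\rho)\big)^C\log(1/\varepsilon),$$
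*then the permutation of the $\mathcal D$ solutions of $f=0$ induced by* `BrownianLoop` *is within $\varepsilon$ of the uniform distribution on $S_{\mathcal D}$ in total variation.*

## 3 Pairs of solutions

We first show that polynomially many elementary loops mix any ordered pair of distinct solutions. We normalize $dd^c=\frac i{2\pi}\partial\bar\partial$, so that the Fubini–Study form is $dd^c\log\|\cdot\|^2$. For a real function $u$ and a finite measure $\nu$, write
$$\operatorname{Var}_\nu(u)=\min_{a\in\mathbb R}\int(u-a)^2\,d\nu .$$

### 3.1 The curve of pairs

Pairs $(x,x+y)$ of points of $X$ with the same value of $t$ form a curve that contains the diagonal $y=0$. We remove the diagonal by blowing it up.

Let $Y=\mathbb C^N$ if $d_N\ge2$, and $Y=\ker\hat f_N$ if $d_N=1$. Put $n=\dim Y$ and $m=N+n$, so that $d_i\ge2$ for $i\le n$. Consider the $m$-dimensional manifold
$$M=\{([p:y],[w])\in\mathbb P(\mathbb C^{N+1}\oplus Y)\times\mathbb P(Y):y\in\mathbb Cw\}.$$
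Let $\omega$ and $\omega'$ be the pullbacks of the two Fubini–Study forms. Distances on $M$ refer to $\omega+\omega'$. Write
$$p=(p_0,x),\qquad y=zw,\qquad q=(p_0,x+y).$$
A representative $(p,z,w)$ is *normalized* if $\|p\|^2+|z|^2=\|w\|^2=1$.

Let $F$ and $G$ be the homogenizations of $f$ and $g$. Define $Z\subset M$ as the zero set of the $m-1$ polynomials
$$s=\Big(F_i(p)\ \ (i<N),\qquad\frac{F_i(q)-F_i(p)}z\ \ (i\le n)\Big).$$
These are sections of $\mathcal O(d_i,0)$ and $\mathcal O(d_i-1,1)$, respectively. The curvature forms of these bundles are $d_i\omega$ and $(d_i-1)\omega+\omega'$. We list them as $\omega_1,\dots,\omega_{m-1}$ and note that $\omega_j\ge\omega$.

**Lemma 5** *For a suitable choice of $r$, the following hold at every normalized point of $Z$:*

(a) $\max(|p_0|,|F_N(p)|)\ge1/K$;

(b) *the derivative of $s$ has a right inverse of norm at most $K$, so $Z$ is a smooth curve;*

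(c) *$\omega'\le K\omega$ on the tangent line of $Z$.*

*Proof.* On $Z$ we have $G(p)=G(q)=0$ and $F_N(p)=F_N(q)$. Lemma 2(a) and homogeneity give
$$\|p\|,\|q\|\le K\max\big(|p_0|,|F_N(p)|^{1/d_N}\big).$$
This proves (a) and shows that $\|p\|,\|q\|\ge1/K$.

To prove (b), we solve the linearized equations. If $d_N=1$, we include the difference equation with $i=N$ and give it right-hand side zero. This equation says that the variation of $y$ or $w$ lies in $Y$.

Suppose first that one of $[p],[q]$ lies outside all the $U_c$. By Lemma 2, $D_xF$ has a moderate inverse at that point, and $D_xG$ has a moderate right inverse at both points. We cannot have $z=0$, since then $D_xF(p)w=0$. Local injectivity of $F(p_0,\cdot)$ now gives $|z|\ge1/K$, which proves (c). We may also multiply the difference equations by $z$ and use $x$ and $x'=x+y$ as variables. The linearized equations become
$$D_xG(p)\dot x=a,\qquad D_xF(q)\dot x'-D_xF(p)\dot x=a'.$$
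They prescribe both $D_xG(p)\dot x$ and $D_xG(q)\dot x'$, together with one further scalar equation. Use the right inverse of $D_xG$ at one point, and then the inverse of $D_xF$ at the point outside the $U_c$. This proves (b).

Otherwise, both points lie in the same $U_c$, because they have the same value of $t$. Rescale so that $p_0=1$. Then $\|x-c\|$, $|z|$, and $\|Df(c)w\|$ are at most $K\sqrt r$. Thus $w$ is within $K\sqrt r$ of a unit vector $w_0$ spanning $\ker Df(c)$. At $(c,0,w_0)$, the derivative of $s$ is
$$(\dot x,\dot z,\dot w)\mapsto\Big(Dg\,\dot x,\ \ Df\,\dot w+D^2f\big(w_0,\dot x+\tfrac12\dot zw_0\big)\Big). \tag{2}$$
The matrix $Df(c)$ has $N-1$ singular values at least $1/K$. Its adjugate is $w_0\xi$ for a moderate covector $\xi$ with $\xi Df(c)=0$. By Lemma 2(c),
$$|\xi D^2f(w_0,w_0)|=|DJ(c)w_0|\ge1/K.$$
Hence (2) has a moderate right inverse: use $\dot x$ for the first component, $\dot z$ for the cokernel of $Df$, and $\dot w$ for its image. Moreover, a vector in the kernel of (2) with $\dot w\perp w_0$ satisfies $\|\dot w\|\le K(\|\dot x\|+|\dot z|)$.

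The constants in this case do not depend on $r$. For small enough $r$, with $1/r$ still moderate, both conclusions therefore persist at $(x,z,w)$. They give (b) and (c). □

### 3.2 A Poincaré inequality

We prove a Poincaré inequality on $M$ and deform it into one on $Z$. The deformation uses Alexandrov's pointwise inequality (see [20]): if $\Theta$ is a product of $m-2$ positive $(1,1)$-forms, $\theta$ is a positive $(1,1)$-form, and $\Omega$ is a real $(1,1)$-form, then
$$\Omega\wedge\theta\wedge\Theta=0\quad\Longrightarrow\quad\Omega^2\wedge\Theta\le0. \tag{3}$$

**Lemma 6** *Let $\theta,\theta_1,\dots,\theta_{m-1}$ be Kähler forms on $M$ with $\theta_j\ge\theta$. Let $\phi_j$ be smooth functions with $0\le\phi_j\le B$ and $\theta_j+dd^c\phi_j\ge0$. For $0\le\tau<1$, put $\Theta_\tau=\bigwedge_j(\theta_j+\tau dd^c\phi_j)$, and let $P(\tau)$ be the best constant in*
$$\operatorname{Var}_{\theta\wedge\Theta_\tau}(u)\le P(\tau)\int du\wedge d^cu\wedge\Theta_\tau .$$
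*Then $P(\tau)\le P(0)+2mB\log\frac1{1-\tau}$.*

*Proof.* The number $\lambda=1/P(\tau)$ is the first positive eigenvalue of an elliptic operator and is locally Lipschitz in $\tau$. At a point where it is differentiable, take an eigenfunction $u$ with mean zero and norm one. The eigenvalue equation is $\Omega\wedge\Theta_\tau=0$, where $\Omega=dd^cu+\lambda u\theta$.

The Rayleigh quotient of this fixed $u$ bounds the eigenvalue from above at all parameters, with equality at $\tau$. Their derivatives at $\tau$ therefore agree. Let $\Theta^{(j)}$ be $\Theta_\tau$ with its $j$th factor omitted. Integrating by parts and using $dd^c(du\wedge d^cu)=-(dd^cu)^2$, we obtain
$$\begin{aligned}
\lambda'&=\sum_j\int(du\wedge d^cu-\lambda u^2\theta)\wedge dd^c\phi_j\wedge\Theta^{(j)}\\
&=\sum_j\int\phi_j\big(-\Omega^2+\lambda^2u^2\theta^2-2\lambda\,du\wedge d^cu\wedge\theta\big)\wedge\Theta^{(j)}.
\end{aligned}$$
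The first term is nonnegative by (3), and the second is nonnegative. Each factor of $\Theta_\tau$ is at least $(1-\tau)\theta$. Hence $\lambda'\ge-2mB\lambda^2/(1-\tau)$, and integration proves the claim. □

**Lemma 7** *For $\Theta_0=\omega_1\wedge\dots\wedge\omega_{m-1}$ and every smooth $u$ on $M$,*
$$\operatorname{Var}_{\omega\wedge\Theta_0}(u)\le Cm^2\int du\wedge d^cu\wedge\Theta_0 .$$

*Proof.* Since $(\omega')^n=0$, up to a positive constant we have
$$\Theta_0=\sum_{l=1}^na_l\,\omega^{N+l-1}\wedge(\omega')^{n-l}, \tag{4}$$
where $a_l>0$ is proportional to the $l$th elementary symmetric function of $d_1-1,\dots,d_n-1$. Normalize $\sum a_l=1$. This sequence is unimodal by Newton's inequalities, and $a_1\le2a_2$ if $n\ge2$.

By Crofton's formula, $(\omega')^{n-l}$ is the average of the currents of integration on $\{w\in W\}$, where $W\subset Y$ is a uniform subspace of dimension $l$. Let $\mathbb E_l$ denote expectation when $W$ is so chosen and $(p,y)$ is standard Gaussian in $\mathbb C^{N+1}\oplus W$. Regard $u$ as a homogeneous function of $(p,y)$ of degree zero. The $l$th term of $\omega\wedge\Theta_0$ is $a_l$ times the law of $[p:y]$. The $l$th term of the energy is $a_lE_l/4$, where
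$$E_l=\mathbb E_l\Big(\|\nabla_pu\|^2+\|\nabla_{\mathbb Cy}u\|^2+\frac{l-1}{n-1}\|\nabla_{y^\perp}u\|^2\Big).$$
The last summand is absent if $n=1$.

Under the mixture $\sum a_l\mathbb E_l$, the variables $p$, $y/\|y\|$, and $\|y\|$ are independent. The variance is at most the sum of the expected variances in each variable separately. The Gaussian Poincaré inequality bounds the contribution of $p$ by $C\sum a_lE_l$.

The Poincaré inequality on the sphere bounds the contribution of $y/\|y\|$ by $\sum a_l\mathbb E_l\|y\|^2\|\nabla_yu\|^2$. If $l\ge2$ or $n=1$, homogeneity gives
$$\mathbb E_l\|y\|^2\|\nabla_yu\|^2\le m\,\mathbb E_l\|\nabla_yu\|^2\le mnE_l.$$
If $l=1<n$, the left side equals $\mathbb E_2\|\nabla_yu\|^2\le nE_2$, and we use $a_1\le2a_2$.

Finally, let $h$ be a function of $\|y\|$, with mean $h_l$ and variance $V_l$ under $\mathbb E_l$. The Gaussian Poincaré inequality gives $V_l\le C\,\mathbb E_l|h'|^2$. The law of $\|y\|$ at level $l+1$ has density $\|y\|^2/l$ with respect to its law at level $l$. This density has variance $1/l$, so $(h_{l+1}-h_l)^2\le V_l$. Telescoping to an index $l^*$ maximizing $a_l$, and using unimodality, gives
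$$\sum_la_l\,\mathbb E_l(h-h_{l^*})^2\le(1+n^2)\sum_la_lV_l.$$
Thus the contribution of $\|y\|$ is at most $Cn^2\sum a_lE_l$. □

For a function on $Z$, write $\mathcal E(u)=\int_Zdu\wedge d^cu$.

**Theorem 8** *Every Lipschitz function $u$ on $Z$ satisfies $\operatorname{Var}_{\omega|_Z}(u)\le\Lambda^C\mathcal E(u)$.*

*Proof.* Let $u$ minimize $\lambda=\mathcal E(u)$ subject to $\int_Zu\,\omega=0$ and $\int_Zu^2\omega=1$. We may assume $\lambda\le1$.

By Lemma 5 and the implicit function theorem, in a ball of radius $1/K$ about each of its points, $Z$ is a graph with moderate derivatives. The nearest-point projection $\pi$ onto $Z$ is thus defined on a neighborhood of radius $1/K$. Lemma 5(c) and interior elliptic estimates show that $u$ has moderate $C^1$ norm. Multiplying $u\circ\pi$ by a cutoff gives a smooth function $\tilde u$ on $M$, of moderate $C^1$ norm, which equals $u\circ\pi$ on half of that neighborhood.

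Let $h_j$ be independent unitarily invariant Gaussian sections of the bundles containing the $s_j$, with variance one at each point. For small $\epsilon>0$, put
$$\phi_j=\mathbb E\log|s_j+\epsilon h_j|^2-\log\epsilon^2+1 .$$
These functions are smooth, and $0\le\phi_j\le B:=\Lambda^C+2\log(1/\epsilon)$. Let $Z_h$ be the zero set of $s+\epsilon h$. It is almost surely a smooth curve, by Bertini's theorem. The Poincaré–Lelong formula, applied one section at a time, gives
$$\omega_j+dd^c\phi_j\ge0,\qquad\bigwedge_j(\omega_j+dd^c\phi_j)=\mathbb E[Z_h]. \tag{5}$$

Take $\tau=1-\epsilon$ and $\Theta_\tau=\bigwedge(\omega_j+\tau dd^c\phi_j)$. Apply Lemma 6 with $\theta=\omega+\delta\omega'$ and $\theta_j=\omega_j+\delta\omega'$, and let $\delta\to0$. At parameter zero, this perturbation only multiplies the positive coefficients in the expansions of $\Theta_0$ and $\omega\wedge\Theta_0$ by factors tending to one. Lemma 7 therefore yields
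$$\operatorname{Var}_{\omega\wedge\Theta_\tau}(\tilde u)\le P\int d\tilde u\wedge d^c\tilde u\wedge\Theta_\tau,\qquad P=Cm^2+2mB\log(1/\epsilon). \tag{6}$$

In the rest of the proof, $K$ is independent of $\epsilon$. Outside an event of probability $K\epsilon$, all the $h_j$ have norm at most $\epsilon^{-1/2}$. For $\epsilon$ smaller than the reciprocal of a suitable moderate number, the implicit function theorem then gives a part of $Z_h$ that is $K\sqrt\epsilon$-close to $Z$ in $C^1$. This part has the homology class of $Z$, as does all of $Z_h$, so it is all of $Z_h$. By Lemma 5(c), the diffeomorphism $\pi:Z_h\to Z$ changes both $\omega$ and the energy by a factor of at most two.

By (5), $\Theta_\tau$ is the sum of $\tau^{m-1}\mathbb E[Z_h]$ and a positive closed form of mass at most $K\epsilon$. Since $\tilde u$ has moderate $C^1$ norm,
$$\operatorname{Var}_{\omega\wedge\Theta_\tau}(\tilde u)\ge\tfrac18,\qquad\int d\tilde u\wedge d^c\tilde u\wedge\Theta_\tau\le2\lambda+K\epsilon .$$
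Choose $\epsilon$ with $1/\epsilon$ moderate and $PK\epsilon\le1/16$. Then $P$ is polynomial, and (6) gives $\lambda\ge1/(32P)$. □

### 3.3 Mixing of pairs

**Lemma 9** *For some polynomial $T$, a concatenation of $T$ elementary loops takes any ordered pair of distinct solutions to any other with probability at least $1/(2\mathcal D(\mathcal D-1))$.*

*Proof.* The curve $Z$ is connected by Theorem 8. The map $t=-F_N(p)/p_0^{d_N}$ is holomorphic from $Z$ to $\mathbb P^1$, and its fiber over $0$ is the set of ordered pairs of distinct solutions. Over $|t|<4\rho$, the curve consists of one disc for each pair.

Let $\nu$ be the sum of the uniform probability measures on the circles $|t|=\rho$ in these discs. In normalized coordinates,
$$\nu=d_N\omega+dd^c\phi,\qquad\phi=\log\max\big(|F_N(p)|^2,\rho^2|p_0|^{2d_N}\big)+\text{const}.$$
By Lemma 5(a), we may arrange $0\le\phi\le B$ with $B$ polynomial.

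For Lipschitz $u$, put $V=d_N\int u^2\omega$ and $I=\int u^2d\phi\wedge d^c\phi$. Since $-dd^c\phi\le d_N\omega$, integration by parts gives $I\le BV+2B\sqrt{I\mathcal E(u)}$. Thus $I\le2BV+4B^2\mathcal E(u)$, and
$$\int u^2d\nu\le V+2\sqrt{I\mathcal E(u)}\le3V+5B\,\mathcal E(u).$$
Subtracting the $\omega$-mean from $u$ and applying Theorem 8, we get
$$\operatorname{Var}_\nu(u)\le\Lambda^C\mathcal E(u). \tag{7}$$

Let $Q$ be the transition matrix of one elementary loop on pairs. Given a function $a$ on pairs, let $u$ equal $a(i)$ on the disc $|t|\le\rho$ belonging to $i$, and be harmonic elsewhere. By conformal invariance of Brownian motion, $(Qa)(i)$ is the mean of $u$ on the corresponding circle $|t|=2\rho$. Green's formula gives
$$\mathcal E(u)=\frac{\langle a,a-Qa\rangle}{2\log2}.$$
The same formula for two functions shows that $Q$ is symmetric. By (7), its spectral gap is at least $\Lambda^{-C}$. With probability $1/2$, the loop stays in $|t|<4\rho$ and acts trivially, so $Q$ has no negative eigenvalues. The lemma follows because $\log\mathcal D$ is polynomial. □

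## 4 From pairs to permutations

A *matching* is a set of disjoint transpositions. We say that a random permutation *contains* the random matching $\mathcal M$ if it has the law of
$$\sigma_0\prod_{\tau\in\mathcal M}\tau^{\beta_\tau},$$
where, conditionally on $(\sigma_0,\mathcal M)$, the $\beta_\tau$ are independent fair bits. Permutations are composed from right to left.

### 4.1 Independent swaps

**Lemma 10** *The permutation $\sigma$ of an elementary loop contains a matching $\mathcal M$ with $\mathbb E|\mathcal M|\ge\mathcal D\Lambda^{-C}$.*

*Proof.* We begin with two estimates, valid for some polynomial $A\ge1$.

First, the loop hits the circle $|t-b|=r$ about any given branch value with probability at least $1/A$. To see this, stop the Brownian motion on that circle or on $|t|=\rho$, and use the bounded harmonic function $\log|t/(t-b)|$. Its initial mean is $\log(2\rho/|b|)$. On $|t|=\rho$ it is smaller than this mean by at least $\log(3/2)$. On the other circle it exceeds this mean by at most a polynomial amount. Optional stopping proves the estimate.

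Second, call a piece of a lifted path a *passage* if it starts on some $\partial U_c$ and ends on next reaching $\partial U_c(2r)$. From any starting point, the expected number of successive passages before $|t|=\rho$ is at most $A$. Indeed, consider
$$\psi=-\log|J|+\frac e{d_N}\log\max(|t|,\rho),$$
with $|J|$ replaced by $|J/\zeta|\sqrt r$ inside each $U_c$. Lemma 2 shows that $|\psi|$ is polynomially bounded. It is superharmonic on $|t|>\rho$, and near $c$ it is a harmonic function minus $\log\max(|\zeta|,\sqrt r)$. Each passage therefore decreases its expectation by $\frac12\log2$, which proves the estimate.

Let $n_i$ be the number of circles $\partial U_c$ visited by the lift starting at solution $i$. The second estimate and the strong Markov property give
$$\mathbb E\,n_i(n_i-1)\le2A^2. \tag{8}$$

Suppose that the loop first hits $|t-b|=r$ at $t_b$, where $b=t(c)$. Exactly two lifts are then on $\partial U_c$. Let $\tau_b$ transpose their starting solutions. We say that the loop makes a *half-turn* at $b$ if it next reaches the ray from $b$ opposite to $t_b$ before leaving $|t-b|<2r$. Given the hit, this has a universal probability $c_0>0$.

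When a half-turn occurs, reflect that portion of the path in the line through $b$ and $t_b$. Otherwise, do nothing. This defines an involution $\iota_b$. It preserves the law of the loop, by the reflection principle applied at the beginning and end of the half-turn. These involutions act in disjoint discs, so they commute and preserve all half-turn events.

Reflection changes the winding number about $b$ by one. It therefore replaces $\sigma$ by $\sigma\tau_b$. More generally, reflecting half-turns $b_1,\dots,b_k$, listed in chronological order, replaces $\sigma$ by $\sigma\tau_{b_k}\cdots\tau_{b_1}$. This follows by reflecting the latest one first.

Mark the branch values independently with probability $\vartheta=c_0/(4A^3)$. Call $b$ *active* if it is marked and has a half-turn. Applying $\iota_b$ according to an independent fair bit for each marked $b$ does not change the law of $\sigma$. Let $\mathcal M$ consist of the $\tau_b$ of active values that are disjoint from the transpositions of all other active values. These commute with all the other factors, so $\sigma$ contains $\mathcal M$.

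There are at least $\mathcal D$ branch values. By (8),
$$\mathbb E|\mathcal M|\ge\frac{\vartheta c_0\mathcal D}A-\vartheta^2\sum_i\mathbb E\,n_i(n_i-1)\ge\frac{c_0^2\mathcal D}{8A^4}.\qquad\square$$

### 4.2 Shuffling

We use the following consequence of the character estimates of Liebeck and Shalev [14]. There is a universal $C_0$ such that the dimensions $d_\chi$ of the irreducible representations of any symmetric group satisfy
$$\sum_\chi d_\chi^{-1}\le C_0. \tag{9}$$

**Lemma 11** *Let $0<\eta\le1$. Suppose that a random element of $S_{\mathcal D}$ contains a matching $\mathcal M$ such that $\Pr((i\,j)\in\mathcal M)\ge\eta/\mathcal D$ for all $i\ne j$. Then a product of $\lceil C\eta^{-1}\log\mathcal D\rceil$ independent copies is within $1/4$ of uniform in total variation.*

*Proof.* Fix $l$ labels and one further label. Condition on the trajectories of the first $l$ labels and on all the pairs $(\sigma_0,\mathcal M)$ used so far. Let $\mu$ be the conditional law of the further label on the set $S$ of $\mathcal D-l$ unoccupied positions. Put $V=\sum_{i\in S}(\mu_i-1/|S|)^2$.

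In the next round, the conditioning reveals exactly the bits of the transpositions meeting an occupied position. Thus $\mu$ is averaged over the matched pairs inside $S$ and then relabeled. The expected decrease of $V$ is at least
$$\frac\eta{2\mathcal D}\sum_{\{i,j\}\subset S}(\mu_i-\mu_j)^2=\frac{\eta|S|}{2\mathcal D}V.$$
Apply Cauchy–Schwarz and add the labels one at a time. After $R$ rounds, the joint position of any $k$ labels has total variation distance from uniform at most
$$\mathcal D^{3/2}\exp\Big(-\frac{R\eta(\mathcal D-k+1)}{4\mathcal D}\Big). \tag{10}$$
For $\mathcal D$ below any fixed constant, taking $k=\mathcal D$ proves the lemma. We now assume that $\mathcal D$ is large.

Split the labels into eight blocks, each of size at least $\mathcal D/9$. Let $H_1,\dots,H_8$ be their symmetric groups. A left coset of $H_i$ records the images of the labels outside block $i$. Take $R=\lceil C\eta^{-1}\log\mathcal D\rceil$, and let $\nu$ be the law after $R$ rounds. By (10), its image on each coset space is within $1/\mathcal D$ of uniform. Each matching is nonempty with probability at least $\eta/2$, so we may also assume $|\mathbb E_\nu\operatorname{sgn}|\le1/\mathcal D$.

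Delete from $\nu$ every left coset of every $H_i$ having more than twice its uniform mass. The remaining measure $\nu'$ has mass at least $1-16/\mathcal D$. Its sign coefficient has modulus at most $17/\mathcal D$.

For an irreducible representation $\chi$ of $H_i$, let $e_\chi$ be its central idempotent. Then $\|e_\chi\|_2^2=d_\chi^2/|H_i|$. The triangle inequality on each coset gives
$$\|\nu'*e_\chi\|_2^2\le\frac{d_\chi^2}{|H_i|}\sum_{\sigma H_i}\nu'(\sigma H_i)^2\le\frac{2d_\chi^2}{\mathcal D!}.$$
By Plancherel's formula, each irreducible representation $\xi$ of $S_{\mathcal D}$ satisfies
$$\|\widehat{\nu'}(\xi)\,\xi(e_\chi)\|_{\rm HS}^2\le2d_\chi^2/d_\xi .$$

Every irreducible constituent $\chi_1\otimes\dots\otimes\chi_8$ of the restriction of $\xi$ to $H_1\times\dots\times H_8$ has a factor of dimension at most $d_\xi^{1/8}$. The orthogonal projections $\xi(e_\chi)$ with $d_\chi\le d_\xi^{1/8}$, taken over all eight groups, therefore sum to at least the identity. By (9),
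$$\|\widehat{\nu'}(\xi)\|_{\rm HS}^2\le16C_0\,d_\xi^{-5/8}.$$
Apart from the trivial and sign representations, $d_\xi\ge\mathcal D-1$. Hence
$$\sum_{\xi\ne1}d_\xi\|\widehat{\nu'}(\xi)^4\|_{\rm HS}^2\le(17/\mathcal D)^8+(16C_0)^4C_0(\mathcal D-1)^{-1/2}.$$
By Plancherel and Cauchy–Schwarz, this bounds the squared $\ell^1$ distance from $(\nu')^{*4}$ to the uniform measure of the same mass. The bound and the deleted mass both tend to zero as $\mathcal D\to\infty$. Thus $\nu^{*4}$ is within $1/4$ of uniform. □

*Proof of Theorem 4.* Let $\pi$ be the permutation of $T$ elementary loops, with $T$ as in Lemma 9. Follow these by one more loop, whose permutation $\sigma$ contains the matching $\mathcal M$ of Lemma 10. Then $\sigma\pi$ contains $\pi^{-1}\mathcal M\pi$. Since $\pi$ and $\mathcal M$ are independent,
$$\Pr\big((i\,j)\in\pi^{-1}\mathcal M\pi\big)\ge\frac{\mathbb E|\mathcal M|}{\mathcal D(\mathcal D-1)}\ge\frac{\Lambda^{-C}}{\mathcal D}.$$
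By Lemma 11, polynomially many elementary loops bring the permutation within $1/4$ of uniform. Repeating this $k$ times reduces the distance to at most $2^{-k}$, and additional loops cannot increase it. □

## 5 Complexity analysis for tracking

A Brownian loop has infinite length, but each solution only needs its homotopy class relative to nearby critical points. We track by moving between exit points of discs, as in the walk on spheres [16], with a Taylor predictor (compare [8]).

The certificate comes from Smale's $\alpha$-theory [4, Ch. 8]. Put
$$\alpha(f,x)=\|Df(x)^{-1}f(x)\|\cdot\sup_{k\ge2}\big\|Df(x)^{-1}D^kf(x)/k!\big\|^{1/(k-1)}.$$
If this is below a universal constant $\alpha_0>0$, Newton's method from $x$ converges quadratically to a solution within $2\|Df(x)^{-1}f(x)\|$ of $x$.

We count predictor-corrector steps. The loop is given, arithmetic is exact, and each correction is regarded as run to convergence. No claim is made about bit complexity.

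Fix a moderate $K_1\ge1$ exceeding the moduli of all branch values. Let $\delta(x)$ be the minimum of $K_1$ and the distance from $x$ to the critical points in the metric $|dt|$ on $X$. Put
$$X_1=\{\delta\ge r/2,\ |t|\le5K_1\}.$$
By Lemma 2, the coordinates of $(x,1/J)$ are bounded by a moderate $K_2\ge1$ on $\{\delta\ge r/4,\ |t|\le6K_1\}$.

At a point of $X_1$, let $a_k\in\mathbb C^{N+1}$ be the Taylor coefficients of $(x,1/J)$ as a function of $t$. For an order $P$ to be chosen, define
$$\varrho=\min\Big(K_1,\ \min_{1\le k\le P}\big(K_2/\|a_k\|_\infty\big)^{1/k}\Big).$$
The numbers $r,K_1,K_2,P$ can be chosen in terms of $\Lambda$ alone.

---

**Procedure 2** `LoopTracker`

**Input:** A regular system, one of its solutions, and an elementary loop.

**Output:** The endpoint of the lift from that solution.

Repeat until the loop ends:

1. Compute $\varrho$ and follow the loop until $t$ has moved by $\varrho/8$ or the loop ends. Apply the Taylor predictor of order $P$ and correct by Newton's method.
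2. If $x\in U_c$, replace the loop up to its next visit to $|t-t(c)|=2r$ by a radial segment and a circular arc of at most two turns, with the same winding modulo $2$. Track this replacement using Step 1.
3. If $|t|>4K_1$, replace the loop up to its next visit to $|t|=2K_1$ in the same way, with the same winding modulo $d_N$. Track this replacement using Step 1.

**return** $x$.

---

The replacements preserve the endpoint of the lift, since $t$ has local degree $2$ at a critical point and $d_N$ at each point at infinity. By Lemma 2, entry into $U_c$ can be detected from a small value of $|J|$ followed by Newton's method for $(g,J)$.

**Theorem 12** *Under the hypotheses of Theorem 4 and in the model above, there is a polynomial order $P$ such that every prediction of* `LoopTracker` *passes the $\alpha$-test and converges to the correct lift. For each starting solution, the expected number of steps along an elementary loop is at most $\Lambda^C$.*

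*Proof.* At a point of $X_1$, write $(\tilde x,\tilde y)=\sum_{k\le P}a_ks^k$. Its coordinates are bounded by $2K_2$ for $|s|\le\varrho/2$. The residual
$$\big(H(\tilde x,t+s),\ \tilde yJ(\tilde x)-1\big)$$
has a moderate bound there, independent of $P$, and vanishes to order $P+1$ at zero. For $|s|\le\varrho/4$, it is therefore at most $2^{-P}K$.

For a suitable polynomial $P$, it follows that $|J(\tilde x)|\ge1/(4K_2)$ and then that $\alpha(H(\cdot,t+s),\tilde x)\le2^{-P}K<\alpha_0$. The Newton iterates converge uniformly to a holomorphic function of $s$ that equals $x$ at zero. This is the correct lift, and it meets no critical point. Hence $\varrho\le4\delta$. Cauchy's estimate gives the reverse bound, so
$$\delta/2\le\varrho\le4\delta\quad\text{on }X_1. \tag{11}$$

By (11), all steps stay in $X_1$. Each replacement takes $O(d)$ steps, as do the initial and final radial segments. The expected number of replacements in Step 2 is polynomial by the bound on passages in Lemma 10. The same argument applies to Step 3 with the superharmonic function $\log\min(|t|,4K_1)$.

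It remains to count the steps between consecutive replacements. Let $\epsilon=K_1^{-P}$ and define
$$\Phi=\frac{|t|^2}{K_1^2}+\sum_{k<P}\sum_{j=1}^{N+1}\Big(1+\log\big(1+|a_{k,j}|^2/\epsilon^2\big)\Big)^2 .$$
Cauchy's estimate shows that $\Phi$ is polynomially bounded on $X_1$. Its Laplacian with respect to $t$ satisfies
$$\Delta\Phi\ge\frac4{K_1^2}+8\sum_{k<P}\sum_j\frac{|a_{k,j}'|^2}{|a_{k,j}|^2+\epsilon^2}.$$
If $\varrho<K_1$, some $k,j$ satisfy $|a_{k,j}|\varrho^k=K_2$. We also have
$$|a_{k-1,j}|\varrho^{k-1}\le K_2,\qquad\epsilon\varrho^{k-1}\le K_2,\qquad a_{k-1,j}'=ka_{k,j}.$$
Thus $\Delta\Phi\ge4/\varrho^2$ in all cases.

A full Brownian step has expected duration $\varrho^2/128$. During it, $\varrho$ changes by at most a universal factor, by (11) and the fact that $\delta$ is $1$-Lipschitz. By Itô's formula, each full step increases the expectation of $\Phi$ by at least a universal positive constant. Optional stopping bounds the conditional expected number of steps before the next replacement, or the end of the loop, by $1+C\sup_{X_1}\Phi$. Summing over these phases proves the theorem. □

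## 6 Consequences

### 6.1 Two loops

Babai [3] proved that two independent uniform permutations generate $A_{\mathcal D}$ or $S_{\mathcal D}$ with probability $1-1/\mathcal D+O(\mathcal D^{-2})$.

**Corollary 13** *Under the hypotheses of Theorem 4, take two independent outputs of* `BrownianLoop` *with $L=\lceil\Lambda^C\rceil$. Their permutations generate a group containing $A_{\mathcal D}$ with probability $1-O(1/\mathcal D)$. Starting from one solution and tracking each newly found solution around both loops finds all solutions, and both permutations, with probability $1-O(1/\mathcal D)$. In the model of Section 5, the expected number of certified steps is at most $\mathcal D\Lambda^{O(1)}$.*

*Proof.* Apply Theorem 4 with $\varepsilon=1/\mathcal D$, and then Babai's theorem. Each solution is tracked at most once around each of the two loops. Theorem 12 bounds the expected total cost. □

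### 6.2 Random polynomial systems

The experiments in [10] use independent standard complex Gaussian coefficients. For this distribution, the condition number can be removed from the bounds.

**Corollary 14** *Let the degrees and $v$ be as in Section 1. Let $f$ have independent standard complex Gaussian coefficients, rescaled so that $\|f\|=1$. For $0<\eta\le1/2$, take $\rho=\eta\,(Nd)^{-CN}$. With probability at least $1-\eta$, Theorems 4 and 12 apply, with*
$$\Lambda=O\big(Nd+N\log N+\log(1/\eta)\big).$$

*Proof.* Each way of violating Definition 1 is described by $O(N)$ equations of degree $O(Nd)$ in the coefficients and one or two points, together with the condition that a point is nonzero or that two points differ. By Bézout's inequality, the proper closed cone $\Sigma$ lies in a homogeneous hypersurface of degree $\Delta=(Nd)^{O(N)}$.

Let $S\le N(d+1)^N$ be the number of coefficients. The tube estimate of [5] for such a hypersurface gives
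$$\Pr(\kappa\ge x)\le CS^3\Delta/x^2$$
when $f$ is uniform on the unit sphere. Take $x=1/(4\rho)$. □

For example, for most systems of $N$ Gaussian quadrics, $N^{O(1)}$ elementary loops in a single constant term shuffle all $2^N$ solutions almost uniformly.

## References

[1] M. Ancona and D. Gayet. Lower bound for the Cheeger constant of random complex curves. arXiv:2503.01489, 2025.

[2] V. Apostolov, D. Jakobson, and G. Kokarev. An extremal eigenvalue problem in Kähler geometry. *J. Geom. Phys.*, 91, 108–116, 2015.

[3] L. Babai. The probability of generating the symmetric group. *J. Combin. Theory Ser. A*, 52, 148–153, 1989.

[4] L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, New York, 1998.

[5] P. Bürgisser, F. Cucker, and M. Lotz. Smoothed analysis of complex conic condition numbers. *J. Math. Pures Appl.*, 86, 293–309, 2006.

[6] T. Duff, C. Hill, A. Jensen, K. Lee, A. Leykin, and J. Sommars. Solving polynomial systems via homotopy continuation and monodromy. *IMA J. Numer. Anal.*, 39, 1421–1446, 2019.

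[7] T. Duff and K. Lee. Certifying Galois/monodromy actions via homotopy graphs. arXiv:2603.17288, 2026.

[8] A. Guillemot and P. Lairez. Validated numerics for algebraic path tracking. *ISSAC '24*, ACM, 2024.

[9] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46, 685–724, 1979.

[10] J.D. Hauenstein and A.C. Liddell, Jr. Certified predictor-corrector tracking for Newton homotopies. *J. Symbolic Comput.*, 74, 239–254, 2016.

[11] J.D. Hauenstein, J.I. Rodriguez, and F. Sottile. Numerical computation of Galois groups. *Found. Comput. Math.*, 18, 867–890, 2018.

[12] J.D. Hauenstein and S.N. Sherman. Using monodromy to statistically estimate the number of solutions. arXiv:2005.00327, 2020.

[13] V.T. Hoang, B. Morris, and P. Rogaway. An enciphering scheme based on a card shuffle. *CRYPTO 2012*. arXiv:1208.1176.

[14] M.W. Liebeck and A. Shalev. Fuchsian groups, coverings of Riemann surfaces, subgroup growth, random quotients and random walks. *J. Algebra*, 276, 552–601, 2004.

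[15] B. Morris. Improved mixing time bounds for the Thorp shuffle and $L$-reversal chain. *Ann. Probab.*, 37, 453–477, 2009.

[16] M.E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.*, 27, 569–589, 1956.

[17] H. Narayanan, R. Shah, and N. Srivastava. A spectral approach to polytope diameter. *ITCS 2022*.

[18] OpenAI. Optimal-order mixing of the Thorp shuffle. Preprint, `github.com/openai/math`, 2026.

[19] A.J. Sommese, J. Verschelde, and C.W. Wampler. Using monodromy to decompose solution sets of polynomial systems into irreducible components. In *Applications of Algebraic Geometry to Coding Theory, Physics and Computation*, Kluwer, 2001, pp. 297–315.

[20] V.A. Timorin. Mixed Hodge–Riemann bilinear relations in a linear context. *Funct. Anal. Appl.*, 32, 268–272, 1998.
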